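\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NEW}{\mathit{NEW}}
\newcommand{\init}{\mathit{init}}
\newcommand{\BA}{\mathit{BA}}
\newcommand{\TDI}{\sqsubseteq_{\mathit{TDI}}}
\newcommand{\step}[1]{\xrightarrow{#1}}

\title{A short proof of the CSP refinement theorem for Event-B}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Event-B development may split events, add new ones, and postpone a proof of convergence by declaring an event anticipated. Schneider, Treharne and Wehrheim showed that a chain of such steps, without merging of events and ending in a machine with no anticipated events, is a CSP refinement. Once its new events are hidden and the others renamed, the last machine refines the first in traces, divergences and infinite traces. The status rules of Event-B are assumed, in particular that new events and refinements of anticipated events are anticipated or convergent. We give a short, self-contained proof of this theorem. It rests on one observation: a refinement step maps a trace with infinitely many non-anticipated events to an abstract trace with the same property. This statement composes as it stands, so the proof needs neither a record of where each event becomes convergent nor a combined variant.
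\end{abstract}

\section{Introduction}

In Event-B \cite{Abrial}, a system is developed through a chain of machines $M_0, \ldots, M_n$, and proof obligations are discharged for one step at a time. A step may add events that have no abstract counterpart. To keep these from running forever, the developer either declares them \emph{convergent} and supplies a variant which they decrease, or declares them \emph{anticipated} and leaves the decrease to a later step. In the meantime they may be split, and further events may be added.

Schneider, Treharne and Wehrheim \cite[Theorem 5.7]{STW11} determined what these local obligations guarantee for a whole chain. If no events are merged, the status rules are obeyed, and no anticipated event is left at the end, then $M_n$, with its new events hidden and the others renamed, is a CSP refinement of $M_0$. Inclusion of traces is a routine simulation argument. The substance of the theorem is that the hiding creates no divergence. Their proof accumulates two sets along the chain, the descendants of new events and the descendants of convergent events. It develops a calculus for each, and finally shows that the two sets coincide.

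This paper proves the theorem without those constructions. Call a trace of a machine \emph{active} if it contains infinitely many occurrences of events that are not anticipated in that machine. A single refinement step maps active traces to active traces. Every infinite trace of $M_n$ is active, so its image in $M_0$ is active and therefore infinite. This is exactly the required freedom from divergence. The simulation argument and the variant argument for a single step are standard, and both occur in \cite{STW11}. Our contribution is the choice of a property that passes unchanged from each machine to its predecessor.

Section~2 recalls CSP and Event-B, Section~3 the CSP semantics of a machine, and Section~4 the two notions of refinement. The proof occupies Section~5. Section~6 compares it with earlier arguments.

\section{Background}

\subsection{CSP}

We use the CSP model with infinite traces \cite{Roscoe,Schneider}, in which a process has a set of finite traces, a set of divergences and a set of infinite traces. Failures play no part here. A process without divergences is \emph{divergence-free}. Throughout, the unqualified word \emph{trace} covers both finite and infinite traces.

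For a sequence $u$ of events and a set $X$, the sequence $u \setminus X$ is $u$ with the events of $X$ deleted. For a partial function $f$ on events, $f(u)$ is obtained by deleting the events outside the domain of $f$ and applying $f$ to the rest. Thus $(f \circ f')(u) = f(f'(u))$.

From CSP we need only the defining clauses of hiding and renaming, for a divergence-free process $P$. They read as follows.
\begin{description}
\item[Hiding] The divergences of $P \setminus X$ are the finite extensions of those sequences $u \setminus X$ for which $u$ is an infinite trace of $P$ and $u \setminus X$ is finite. If there are none, the traces of $P \setminus X$ are the sequences $u \setminus X$ with $u$ a trace of $P$.
\item[Renaming] If $f$ is defined on all events that $P$ can perform, then $f(P)$ is divergence-free, and its traces are the sequences $f(u)$ with $u$ a trace of $P$.
\end{description}

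\subsection{Event-B}

A machine $M$ has variables $v$, an invariant $I(v)$, an initialisation $\init$ and a set $\alpha M$ of events. An event $a$ has the form
\[
\textbf{when}\ G(v)\ \textbf{then}\ v :\!|\ \BA(v,v')\ \textbf{end},
\]
with guard $G$ and before-after predicate $\BA$. We write $v \step{a} v'$ for $G(v) \wedge \BA(v,v')$. A state is \emph{initial} if $\init$ can produce it. A \emph{run} is a finite or infinite sequence
\[
v_0 \step{a_0} v_1 \step{a_1} \cdots
\]
with $v_0$ initial, and its \emph{label} is $\langle a_0, a_1, \ldots\rangle$. States that lie on a run are \emph{reachable}. The consistency obligations of a machine say that $I$ is established by $\init$ and preserved by every event. All that we use is their consequence that $I$ holds in every reachable state.

\section{CSP semantics for Event-B machines}

The semantics used in \cite{STW11} is that of Morgan \cite{Morgan} and Butler \cite{Butler} for action systems. It is phrased in weakest preconditions, with predicates understood as sets of states. For an event $a$, the predicate $[a]P$ holds in $v$ when every $v'$ with $v \step{a} v'$ satisfies $P$. Likewise $[\init]P$ says that every initial state satisfies $P$, and $[a;b]P = [a][b]P$.

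A finite sequence $\mathit{tr}$ is a trace of $M$ if $\neg[\init;\mathit{tr}]\mathit{false}$, and a divergence if $\neg[\init;\mathit{tr}]\mathit{true}$. An infinite sequence $\langle a_0,a_1,\ldots\rangle$ is a trace if there are predicates $P_0,P_1,\ldots$ with $\neg[\init]\neg P_0$ and $P_k \Rightarrow \neg[a_k]\neg P_{k+1}$ for all $k$.

These definitions amount to the following: \emph{$M$ is divergence-free, and its traces are the labels of its runs.} The first part holds because $[\init]\mathit{true} = [a]\mathit{true} = \mathit{true}$. For the second, note that $\neg[a]\neg P$ holds in $v$ exactly when some $a$-successor of $v$ satisfies $P$. Applying this repeatedly settles the finite case. In the infinite case, predicates $P_k$ as above allow us to choose the states $v_k \in P_k$ of a run one after another. Conversely, a run supplies the predicates $P_k = \{v_k\}$.

\section{Refinement}

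\subsection{CSP refinement}

The relation $P \TDI Q$ holds if the finite traces, divergences and infinite traces of $Q$ are included in the corresponding sets of $P$. To establish it, it suffices to show that $Q$ is divergence-free and that every trace of $Q$ is a trace of $P$.

\subsection{Event-B refinement}

Consider an abstract machine $M$ with variables $v$ and invariant $I(v)$, and a concrete machine $M'$ with variables $w$. A refinement step comes with a linking invariant $J(v,w)$, a variant $V(w)$, and a partial function $f$ from $\alpha M'$ to $\alpha M$ which sends each event to the event it refines. Splitting an event makes $f$ non-injective. Events outside the domain of $f$ are \emph{new}. They are taken to refine $\mathit{skip}$, whose guard is true and which leaves $v$ unchanged. In each machine, every event has exactly one of three statuses: \emph{anticipated}, \emph{convergent} or \emph{remaining} (also called ordinary).

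The step must link every initial state $w$ of $M'$ to some initial state $v$ of $M$, in the sense that $J(v,w)$ holds. The other proof obligations concern a concrete event $a$ with guard $H$ and before-after predicate $\BA'$. Let $G$ and $\BA$ belong to the event that $a$ refines, possibly $\mathit{skip}$.
\begin{description}
\item[GRD\_REF] $I(v) \wedge J(v,w) \wedge H(w)$ implies $G(v)$.
\item[INV\_REF] $I(v) \wedge J(v,w) \wedge H(w) \wedge \BA'(w,w')$ implies $\exists v'.\ \BA(v,v') \wedge J(v',w')$.
\item[WFD\_REF] The hypothesis of INV\_REF implies $V(w) \in \mathbb{N} \wedge V(w') < V(w)$ if $a$ is convergent, and $V(w) \in \mathbb{N} \wedge V(w') \le V(w)$ if $a$ is anticipated.
\end{description}
The status rules demand that new events, and events refining anticipated events, be anticipated or convergent. We use this in the contrapositive:
\begin{equation}\label{eq:status}
\text{every remaining event of $M'$ refines a non-anticipated event of $M$.}
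\end{equation}

We write $M \preccurlyeq M'$ when the obligations above and (\ref{eq:status}) hold. The definition in \cite{STW11} also requires that concrete events be feasible, that $f$ be surjective, and that refinements of convergent or remaining events be remaining. We shall not need these conditions. In particular, every step in the sense of \cite{STW11} is a step in ours.

\section{Event-B refinement as CSP refinement}

We first prove two lemmas about one step $M \preccurlyeq M'$, in the notation of Section~4.2, and then apply them along a chain.

\subsection{New events}

The first lemma is the usual forward simulation argument; compare \cite[Lemma 5.1]{STW11}.

\begin{lemma}\label{lem:sim}
Let $M \preccurlyeq M'$, and let $w_0 \step{a_0} w_1 \step{a_1} \cdots$ be a finite or infinite run of $M'$ with label $u$. Then $f(u)$ is a trace of $M$, and for each $w_k$ there is a state $v_k$ with $I(v_k) \wedge J(v_k,w_k)$.
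\end{lemma}

\begin{proof}
We choose reachable states $v_k$ of $M$ with $J(v_k,w_k)$; being reachable, they satisfy $I$. The obligation on the initialisation provides an initial $v_0$. Given $v_k$ and the step $w_k \step{a_k} w_{k+1}$, GRD\_REF and INV\_REF provide $v_{k+1}$ with $J(v_{k+1},w_{k+1})$, such that $v_{k+1} = v_k$ if $a_k$ is new and $v_k \step{f(a_k)} v_{k+1}$ otherwise. In both cases $v_{k+1}$ is reachable. Omitting the steps for new events leaves a run of $M$ with label $f(u)$.
\end{proof}

When $M'$ is refined in its turn, the role of $I$ is played by $\exists v.\ I(v) \wedge J(v,w)$. The lemma shows that this predicate holds in all reachable states of $M'$. So our standing assumption on $I$ is inherited by every step of a chain whose first machine is consistent.

\subsection{Convergent and anticipated events}

The image $f(u)$ of an infinite trace can be finite, since a new anticipated event may repeat forever. A slightly stronger property than being infinite does survive.

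\begin{definition}
A trace of a machine is \emph{active} if it contains infinitely many occurrences of events that are not anticipated in that machine.
\end{definition}

\begin{lemma}\label{lem:active}
If $M \preccurlyeq M'$ and $u$ is an active trace of $M'$, then $f(u)$ is an active trace of $M$.
\end{lemma}

\begin{proof}
Take a run $w_0 \step{a_0} w_1 \step{a_1} \cdots$ with label $u$. By Lemma~\ref{lem:sim}, $f(u)$ is a trace of $M$, and the hypothesis of WFD\_REF is met at every step of the run.

Suppose that remaining events occur only finitely often in $u$. Then from some point on every $a_k$ is anticipated or convergent, and infinitely many are convergent because $u$ is active. From that point on, by WFD\_REF, the values $V(w_k)$ are natural numbers that never increase and decrease infinitely often. This is impossible. So remaining events occur infinitely often in $u$, and by (\ref{eq:status}) each occurrence contributes a non-anticipated event to $f(u)$.
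\end{proof}

Now consider a chain $M_0 \preccurlyeq \cdots \preccurlyeq M_n$, in which the step to $M_i$ has event mapping $f_i$ and set of new events $N_i$. As in \cite{STW11}, the events to be hidden are those of $M_n$ that descend from a new event:
\[
\NEW \;=\; \bigcup_{i=1}^{n} (f_{i+1} \circ \cdots \circ f_n)^{-1}(N_i),
\]
where the composite is the identity for $i = n$. An event belongs to the $i$th set exactly when applying $f_n, f_{n-1}, \ldots$ to it first fails at $f_i$. Hence $\NEW$ consists of the events of $M_n$ on which $g = f_1 \circ \cdots \circ f_n$ is undefined.

\begin{theorem}\label{thm:main}
Let $M_0 \preccurlyeq M_1 \preccurlyeq \cdots \preccurlyeq M_n$, where $M_0$ is consistent and $M_n$ has no anticipated events. Then $M_n \setminus \NEW$ is divergence-free, and
\[
M_0 \;\TDI\; f_1(f_2(\ldots f_n(M_n \setminus \NEW) \ldots)).
\]
\end{theorem}

\begin{proof}
Let $u$ be an infinite trace of $M_n$. It is active, as $M_n$ has no anticipated events. By $n$ applications of Lemma~\ref{lem:active}, $g(u)$ is active, and so infinite. Since $u \setminus \NEW$ has the same length as $g(u)$, it is infinite too.

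By the clause for hiding, $M_n \setminus \NEW$ is therefore divergence-free, and its traces are the sequences $u \setminus \NEW$ for $u$ a trace of $M_n$. By the clause for renaming, the right-hand process is divergence-free, and its traces are the sequences $g(u \setminus \NEW) = g(u)$. Each of these is a trace of $M_0$, by $n$ applications of Lemma~\ref{lem:sim}.
\end{proof}

This contains Theorem~5.7 of \cite{STW11} in full. That theorem assumes in addition the three conditions listed at the end of Section~4.2, and that $M_0$ has no anticipated or convergent events.

\section{Conclusion}

We have derived the CSP refinement theorem for Event-B from two facts about a single step: it maps traces to traces, and active traces to active traces. As in \cite{STW11}, failures and the merging of events are not treated.

The closest earlier argument is that of \cite{STW11}, which extends Butler's treatment of convergent events in action systems \cite{Butler}. It uses a predicate $\mathit{CA}(C,R)$, saying that a trace with infinitely many events from $C$ has infinitely many from $R$. Their Lemma~5.4 derives this predicate from the variant, and that reasoning is the second paragraph of our proof of Lemma~\ref{lem:active}. The proofs differ in what follows. In \cite{STW11} the predicate is pushed forwards along the chain, and its first argument grows at each step into a set $\mathit{CON}$. This takes composition rules for $\mathit{CA}$ (their Lemmas~5.5 and~5.6) and two partitions of the final alphabet, which show that $\mathit{CON} = \NEW$. Trace inclusion is handled separately, by interleaving with $\mathit{RUN}$ processes and then converting to hiding (their Theorem~5.2 and Lemma~4.1). None of this is needed here, because whether a trace is active depends only on the statuses in its own machine.

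The approach of \cite{STW11} is developed further in the journal paper \cite{STW14}. Its chain theorem, as restated in \cite[Theorem 1]{STWW14}, has the same accumulated form, and underlies work on the preservation of temporal properties \cite{STWW14}, continued in \cite{HSTW16}. Stock, Leuschel and Mashkoor \cite{SLM25} take a different route, checking divergence on finite state spaces without using the statuses.

The other familiar justification of anticipation, a technique going back to Abrial, Cansell and M\'ery \cite{ACM05}, is that the variants of a chain combine lexicographically. Hallerstede \cite{Hallerstede} gives a soundness proof in this spirit, for a more liberal proof obligation, using a quasi-lexicographic product. To prove Theorem~\ref{thm:main} that way, one simulates a run at all levels at once, finds for each event of $\NEW$ a level at which it is convergent, and checks its effect on the variants of all earlier levels. The order on tuples also needs care, since WFD\_REF places a variant in $\mathbb{N}$ only where a convergent or anticipated event can occur. Our proof never considers more than one variant or one linking invariant at a time. (We have not compared it line by line with the full texts of \cite{ACM05,Hallerstede,HSTW16,STW14}.)

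Finally, being active is a B\"uchi acceptance condition, and Lemma~\ref{lem:active} says that a refinement step preserves acceptance. Simulations that do so are well known from the theory of fair simulation \cite{HKR02}. In those terms, anticipated events are the non-accepting transitions of a machine, and the passage from one step to a chain is the transitivity of language inclusion.

\end{document}
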